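\documentclass[a4paper,12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Minimax rates for the multiscale segmentation of\\ locally stationary wavelet time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

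\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

We study the segmentation of a piecewise stationary Locally Stationary Wavelet process of length $T$, built from a Daubechies wavelet and independent sub-Gaussian innovations. Its wavelet spectrum lies below a given regular envelope, which may allow long memory. Let $\delta$ be the spacing of the breakpoints and $\kappa$ their size, measured over all scales relative to the envelope. We give an $O(T\log T)$ algorithm which, with any prescribed probability, recovers the number $B$ of breakpoints when $\delta\kappa^2\ge C\{\log(eT)\log(eT/\delta)\}^{1/2}$, and locates all of them to within $C\log(B+1)\{\kappa^{-2}+\log(eT)/(\delta\kappa^4)\}$. The number of breakpoints may diverge, and the jumps may vanish or be confined to very coarse scales. When the envelope grows with an exponent smaller than one, $\kappa$ is below a fixed constant and $\delta\le T/6$, we prove minimax lower bounds of the same orders; the bound for the locations is for even $B\le T/(3\delta)$.

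\vspace{10pt}
\textbf{keywords:} breakpoint detection, locally stationary wavelet model, long memory, minimax rate, piecewise stationarity, wavelet periodogram.

\section{Introduction}
\label{sec:intro}

The dependence structure of a long time series seldom stays the same from beginning to end. A simple way of describing such a series is to cut it into stationary pieces, and the number and positions of the cuts then have to be estimated. A change may concern rapid oscillations, slow ones, or many time scales by a small amount each. The Locally Stationary Wavelet (LSW) model of \citet{nason2000} accommodates all of these cases, since it assigns a separate time-varying variance to every dyadic scale.

\citet{cho2012} segmented Gaussian LSW processes by running binary segmentation on each wavelet periodogram and merging the results. Their Theorem 2 (we refer to the arXiv version) concerns finitely many jumps of non-vanishing size. It requires neighbouring segments of comparable lengths, of order at least $T^\Theta$ with $\Theta>7/8$, and bounds the location error by $CT^{5/2-2\Theta}\log T$, which is at best $CT^{1/2}\log T$. The proof uses the $O(\log\log T)$ finest scales. By means of wild binary segmentation, \citet{korkas2017} reduced both the spacing and the error to the order $\log^2T$, again for non-vanishing jumps at fine scales of a Gaussian process. This is the strongest guarantee for the model of which we are aware. Fine-scale wavelet periodograms were applied to high-dimensional series by \citet{cho2015} and \citet{barigozzi2018}.

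Outside the LSW model, spectral breakpoints have been studied by \citet{preuss2015}, \citet{casini2024} and \citet{ng2026}, and changes in a memory parameter by \citet{bardet2018}. \citet{mosaferi2025} obtained an error of the order of the inverse squared jump for a single breakpoint in a geometrically mixing series, under a signal condition that depends on the order of an autoregressive approximation. The theory is more complete for means of independent observations. \citet{verzelen2023} found the optimal detection and localisation rates in one dimension. For dense changes in dimension $d$, \citet{pilliat2023} showed that spacing times squared jump has to exceed a multiple of $\{d\log(eT/\delta)\}^{1/2}+\log(eT/\delta)$; see also \citet{liu2021}.

Our aim is to obtain such a theory for the LSW model. For a breakpoint of size $\kappa$ at distance $\delta$ from its neighbours, the detection condition and the localisation rate turn out to be
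\begin{equation}
\delta\kappa^2\ge C\sqrt{\log(eT)\log(eT/\delta)}
\qquad\mbox{and}\qquad
\rho=\frac1{\kappa^2}+\frac{\log(eT)}{\delta\kappa^4}.
\label{eq:rates}
\end{equation}
Here $\kappa$ is computed over all scales, relative to an envelope of the spectrum. Theorem \ref{thm:upper} attains (\ref{eq:rates}) for Daubechies wavelets, independent sub-Gaussian innovations and any envelope satisfying Assumption \ref{assum}. Locating $B$ breakpoints simultaneously costs a factor $\log(B+1)$. For non-vanishing jumps at fine scales, as considered by \citet{cho2012} and \citet{korkas2017}, spacings of order $\log T$ therefore suffice and each error is $O_P(1)$. The theorem also covers jumps confined to wavelets of length up to a small multiple of $T/\sqrt{\log T}$. Theorem \ref{thm:lower} shows that neither part of (\ref{eq:rates}), nor the factor $\log(B+1)$, can be improved, for envelopes with growth exponent below one and jump sizes below a constant.

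The estimator is not binary segmentation, and several of its ingredients are borrowed. We retain the shortest significant windows, as do \citet{baranowski2019} and \citet{pilliat2023}. Our test statistic is an inner product of two contrasts from separate parts of the data, as in \citet{wang2021}. Locations are refined by projecting on an estimated direction, as in \citet{wang2018} and \citet{kaul2021}. The lower bounds use random signs in the manner of \citet{ingster2003}. The first part of (\ref{eq:rates}) has the form of the boundary of \citet{pilliat2023} with $d\asymp\log T$, but their result does not apply here. Periodograms are dependent across scales and over ranges almost as long as the segments, and their expectations are not piecewise constant. Moreover, the wavelet system is redundant, so that the scales do not supply independent coordinates for a lower bound. The work of this paper lies in handling these features without losing logarithmic factors.

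Section \ref{sec:lsw} sets out the model and defines the size of a jump. Section \ref{sec:alg} contains the algorithm, the two theorems and a data-driven choice of the envelope. All proofs are in the Appendix. The paper is theoretical, and no attempt is made to optimise constants.

\section{Locally stationary wavelet time series}
\label{sec:lsw}

Fix a Daubechies filter of length $L$; the case $L=2$ gives the Haar wavelets. We number the scales by $j=1,2,\ldots$ from fine to coarse. The discrete wavelet $\psi_j=(\psi_{j,s})_{s\in\Z}$ of \citet{nason2000} has unit norm and is supported on $\{0,\ldots,L_j-1\}$, where $L_j\le L2^j$.

\begin{defn}
A piecewise stationary LSW process is given by
\begin{equation}
X_t=\sum_{j\ge1}\sum_{k\in\Z}W_j(k)\psi_{j,t-k}\xi_{j,k},\qquad t\in\Z,
\label{eq:model}
\end{equation}
where the $\xi_{j,k}$ are independent with mean zero and variance one, and the spectrum $S_j(k)=W_j(k)^2$ satisfies $\sum_jS_j(k)<\infty$. An integer $\nu$ is a breakpoint if $S_j(\nu)\ne S_j(\nu+1)$ for some $j$. We observe $X_1,\ldots,X_T$, and the breakpoints $\nu_1,\ldots,\nu_B$ satisfy $0=\nu_0<\nu_1<\cdots<\nu_B<\nu_{B+1}=T$.
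\end{defn}

All of these quantities may depend on $T$, so rescaled time is not needed. In place of conditions on the total magnitude of the jumps or on the correlation of the periodograms, we use an envelope $(w_j)$ of positive numbers.

\begin{assum}
\label{assum}
For some $K\ge2$,
\begin{itemize}
\item[(i)] $w_j\le Kw_i$ and $w_i\le K2^{i-j}w_j$ whenever $i\ge j$;
\item[(ii)] $2^jS_j(k)\le Kw_j$ for all $j$ and $k$;
\item[(iii)] $\E\exp(\xi_{j,k}^2/K^2)\le2$ for all $j$ and $k$.
\end{itemize}
\end{assum}

White noise has $S_j\propto2^{-j}$, so a constant envelope suits short memory. The envelope $w_j=2^{\alpha j}$ with $0<\alpha<1$ allows a spectral density of order $|\omega|^{-\alpha}$ at the origin. Every process with $\sum_jS_j(k)\le K$ satisfies (i) and (ii) with $w_j=2^j$. No lower bound on the spectrum is imposed.

\begin{defn}
The wavelet periodogram is $I_{j,t}=d_{j,t}^2$, where $d_{j,t}=\sum_sX_s\psi_{j,s-t}$. With $\Psi_{ij}(u)=\sum_s\psi_{i,s+u}\psi_{j,s}$ and $A_{ij}=\sum_u\Psi_{ij}(u)^2$, put $\beta_j(t)=\sum_iA_{ij}S_i(t)$.
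\end{defn}

The matrix $(A_{ij})$ is the usual inner product matrix of the autocorrelation wavelets, and $\beta_j(t)$ is the value that $\E I_{j,t}$ would take if the spectrum were frozen at time $t$. We normalise by
\[
Y_{j,t}=\frac{I_{j,t}}{2^{j/2}w_j},\qquad \theta_j(t)=\frac{\beta_j(t)}{2^{j/2}w_j},
\]
and define the spacing and the size of the $p$th breakpoint by
\[
\delta_p=\min(\nu_p-\nu_{p-1},\nu_{p+1}-\nu_p),\qquad
\kappa_p^2=\sum_{j\ge1}\{\theta_j(\nu_p+1)-\theta_j(\nu_p)\}^2.
\]
Thus $\kappa_p^2$ adds up the squared jumps of $\beta_j/w_j$, each weighted by $2^{-j}$, the share of the frequency axis that belongs to scale $j$. For $1\le h\le T$ we write
\[
\ell=\log(eT),\qquad x(h)=\log(eT/h),\qquad \lambda(h)=\sqrt{\ell\,x(h)}.
\]
We often use that $1\le x(h)\le\lambda(h)\le\ell$ and $\lambda(h)\ge\sqrt\ell$.

\section{Segmentation algorithm}
\label{sec:alg}

\subsection{Local statistics}

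A \emph{window} is an interval $(b-6h,b+6h)\subset(0,T)$ whose bandwidth $h$ is a power of two with $h\ge4L\lambda(h)$, and whose centre $b$ is a multiple of $h$. It contains the five blocks
\begin{gather*}
\cI_{-2}=(b-5h,b-4h],\qquad \cI_{-1}=(b-3h,b-2h],\qquad \cI_0=(b-h,b+h],\\
\cI_1=(b+2h,b+3h],\qquad \cI_2=(b+4h,b+5h].
\end{gather*}
Let $J=J(h)$ be the largest integer with $2L\,2^J\lambda(h)\le h$. Within the window, $Y_t$ denotes the vector $(Y_{j,t})_{j\le J}$, and $\bar Y_m$ its average over $t\in\cI_m$. The test statistic is
\[
U(b,h)=h\,\ip{\bar Y_1-\bar Y_{-1}}{\bar Y_2-\bar Y_{-2}}.
\]
The squared norm of a single contrast would carry an unknown bias, of order up to $J$. Multiplying two nearly independent contrasts avoids this, and permits a threshold smaller than $\log T$.

\subsection{Algorithm}

The inputs are the data, the envelope and a threshold constant $\tau$. Ties are broken by any fixed rule.

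\begin{description}
\item[Step 1] Call a window significant if $U(b,h)>\tau\lambda(h)$.
\item[Step 2] Go through the significant windows in order of increasing bandwidth, retaining each one that is disjoint from all those retained before it. Let $b_1<\cdots<b_{\wh B}$ be the retained centres, and put $b_0=0$, $b_{\wh B+1}=T$.
\item[Step 3] For $p=1,\ldots,\wh B$, put $\wh\delta_p=\min(b_p-b_{p-1},b_{p+1}-b_p)$. Let $h$ be the power of two in $(\wh\delta_p/20,\wh\delta_p/10]$, and $b$ the multiple of $h$ nearest to $b_p$.
\item[Step 4] If this pair $(b,h)$ does not define a window, put $\wh\nu_p=b_p$. Otherwise let $\wh\nu_p$ minimise, over the integers $s\in[b-h,b+h]$,
\begin{equation}
G(s)=\sum_{b-h<t\le s}\Big\langle\bar Y_2-\bar Y_{-2},\;Y_t-\tfrac12(\bar Y_1+\bar Y_{-1})\Big\rangle.
\label{eq:G}
\end{equation}
\end{description}

The periodograms and their cumulative sums take $O(T\log T)$ operations. There are $O(T)$ windows, each handled in $O(\log T)$ operations, and the ranges searched in Step 4 have total length $O(T)$. The overall cost is therefore $O(T\log T)$.

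\subsection{Consistency of detected breakpoints}

Put $\rho_p=\kappa_p^{-2}+\ell/(\delta_p\kappa_p^4)$. The following result holds for every $T$ and every $B\ge0$.

\begin{thm}
\label{thm:upper}
Let Assumption \ref{assum} hold and let $\epsilon\in(0,1)$. There are constants $C_1$ and $C_2$, depending only on $\epsilon$, $K$ and $L$, such that if $\tau\ge C_1$ and
\begin{equation}
\delta_p\kappa_p^2\ge C_1\tau\lambda(\delta_p),\qquad 1\le p\le B,
\label{eq:snr}
\end{equation}
then
\begin{equation}
\pr\left\{\wh B=B;\ |\wh\nu_p-\nu_p|\le C_2\,\rho_p\log(B+1),\ 1\le p\le B\right\}\ge1-\epsilon.
\label{eq:main}
\end{equation}
Moreover, $\wh B=B$ on an event $\cE$ of probability at least $1-\epsilon/2$ for which
\begin{equation}
\pr\left(\cE\cap\{|\wh\nu_p-\nu_p|>C_2\,\rho_p\,y\}\right)\le e^{-y},\qquad y\ge1,\ 1\le p\le B.
\label{eq:tail}
\end{equation}
\end{thm}

Condition (\ref{eq:snr}) is imposed on each breakpoint separately, so large frequent jumps may coexist with small isolated ones. Suppose, for example, that $2^jS_j/w_j$ jumps by a fixed amount at one scale $j$ only. Then $\kappa_p^2\ge c2^{-j}$ by Lemma \ref{lem:wav}(ii), and it suffices that $\delta_p\ge C2^j\lambda(\delta_p)$. When $\delta_p\asymp T$, this admits all scales with $2^j\le cT/\sqrt{\log T}$.

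For non-vanishing jumps at fine scales, no knowledge of the process is needed.

\begin{cor}
\label{cor}
Let $K$, $j_0$ and $m_0>0$ be fixed. Suppose that Assumption \ref{assum}(iii) holds, that $\sum_jS_j(k)\le K$ for all $k$, and that at each breakpoint one of $\beta_1,\ldots,\beta_{j_0}$ jumps by at least $m_0$. Run the algorithm with $w_j=2^j$ and $\tau=\tau_T\to\infty$. If $\min_p\delta_p/(\tau_T\log T)\to\infty$, then $\pr(\wh B=B)\to1$, each $|\wh\nu_p-\nu_p|$ is $O_P(1)$, and $\max_p|\wh\nu_p-\nu_p|=O_P\{\log(B+1)\}$.
\end{cor}

Indeed, here $\kappa_p^2\ge8^{-j_0}m_0^2$. Hence $\rho_p=O(1)$ and, for every $\epsilon$, the conditions of Theorem \ref{thm:upper} hold for large $T$. The sequence $\tau_T$ may diverge arbitrarily slowly.

\subsection{Optimality}

Suppose now that the envelope satisfies Assumption \ref{assum}(i) and, for some $\alpha\in[0,1)$,
\begin{equation}
w_i\le K2^{\alpha(i-j)}w_j,\qquad i\ge j.
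\label{eq:alpha}
\end{equation}
Let $\cP_B(\delta,\kappa)$ be the class of processes (\ref{eq:model}) with Gaussian innovations, $2^jS_j(k)\le w_j$, and exactly $B$ breakpoints, all with $\delta_p\ge\delta$ and $\kappa_p\ge\kappa$. Let $\rho$ be as in (\ref{eq:rates}).

\begin{thm}
\label{thm:lower}
For such an envelope there are positive constants $c_1$, $c_2$ and $T_0$, depending only on $K$, $L$ and $\alpha$, such that the following holds for $T\ge T_0$, $0<\kappa\le c_1$ and integers $1\le\delta\le T/6$.
\begin{itemize}
\item[(a)] If $\delta\kappa^2\le c_2\lambda(\delta)$, then every estimator of the number of breakpoints is wrong with probability at least $1/4$ for some process in $\cP_0(\delta,\kappa)\cup\cP_2(\delta,\kappa)$.
\item[(b)] If $\delta\kappa^2\ge\lambda(\delta)$, and $B\ge2$ is even with $3B\delta\le T$, then for all estimators $\wt\nu_1,\ldots,\wt\nu_B$ there is a process in $\cP_B(\delta,\kappa)$ with
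\[
\pr\Big\{\max_p|\wt\nu_p-\nu_p|\ge c_2\,\rho\log(B+1)\Big\}\ge1/4.
\]
\end{itemize}
\end{thm}

On $\cP_B(\delta,\kappa)$ we have $\rho_p\le\rho$ and $\lambda(\delta_p)\le\lambda(\delta)$, so the two theorems match up to constants. If $\delta\le T^{\Theta}$ for a fixed $\Theta<1$, the critical value of $\delta\kappa^2$ is of order $\log T$, and above it $\rho\asymp\kappa^{-2}$. The rates are then those of a problem with a single changing parameter. If $\delta\asymp T$, the critical value is of order $\sqrt{\log T}$, and the second term of $\rho$ dominates until $\delta\kappa^2$ reaches $\log T$. This term is the cost of not knowing how the jump is distributed over the scales.

\subsection{Choice of $w_j$ and $\tau$}
\label{sec:choice}

The constant $K$ enters the algorithm only through the requirement $\tau\ge C_1$, which any $\tau_T\to\infty$ eventually meets. The constant $C_2$ does not depend on $\tau$.

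A smaller envelope gives larger values of $\kappa_p$, and an envelope that is tight can be estimated. Let $J_T$ be the largest integer with $2L\,2^{J_T}\sqrt\ell\le T$; the algorithm uses no scale beyond $J_T$. Let $\bar I_j$ be the average of $I_{j,t}$ over $1\le t\le T-L_j+1$. Draw $\zeta$ uniformly from $[0,1]$, independently of the data, and set
\[
\wh\mu_j=\max_{i\le j}\bar I_i,\qquad \wh w_j=2^{\lfloor\zeta+\log_2\wh\mu_j\rfloor},\qquad j\le J_T,
\]
with $\wh w_j=1$ if $\wh\mu_j=0$. Random rounding of this kind is used by \citet{impagliazzo2022} to make estimates reproducible. Here it removes the dependence between the weights and the data.

\begin{prop}
\label{prop}
Let Assumption \ref{assum} hold with an unknown envelope such that $\max_{i\le j}\E\bar I_i\ge w_j/K$ for $j\le J_T$. With larger constants $C_1$ and $C_2$, the algorithm run with $\wh w_j$ satisfies (\ref{eq:main}) under the conditions of Theorem \ref{thm:upper}, with $1-\epsilon$ replaced by $1-\epsilon-C\ell^{-1/4}$. Here $C$ depends only on $K$ and $L$.
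\end{prop}

\appendix
\section{The proof of Theorem \ref{thm:upper}}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_*=\max_j2^{j/2}|u_j|$. In Lemmas \ref{lem:wav}--\ref{lem:block}, the positive constants $C$ and $c$ depend only on $K$ and $L$.

We use the Hanson--Wright inequality \citep[Theorem 1.1]{rudelson2013}: for a vector $\xi$ of independent variables with mean zero and variance one that satisfy Assumption \ref{assum}(iii), a matrix $Q$ and $y>0$,
\begin{equation}
\pr\left\{|\xi^\top Q\xi-\tr Q|>C(\|Q\|_F\sqrt y+\|Q\|y)\right\}\le2e^{-y}.
\label{eq:HW}
\end{equation}
By truncation and passage to the limit, it also holds for finite rank operators on square summable sequences.

Lemma \ref{lem:wav} collects facts about the wavelets. From these, Lemmas \ref{lem:bias} and \ref{lem:conc} bound the bias and the fluctuations of the periodograms, and Lemma \ref{lem:block} controls the block averages. Lemma \ref{lem:count} then deals with Steps 1--2 and Lemma \ref{lem:loc} with Step 4.

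Let $P_j(\omega)=2^{-j}|\sum_s\psi_{j,s}e^{-\mathrm{i}s\omega}|^2$ and $\Omega_l=\{\omega:\pi/2<2^l|\omega|\le\pi\}$ for $l\ge0$.

\begin{lem}
\label{lem:wav}
\begin{itemize}
\item[(i)] $\sum_jP_j=1$ almost everywhere, and $P_j\le C4^{-|j-l|}$ on $\Omega_l$.
\item[(ii)] $2^{-i}A_{ij}\le C4^{j-i}$ for $i\ge j$, $2^{-i}A_{ij}\le C2^{i-j}$ for $i<j$, and $2^{-j}A_{jj}\ge c$.
\item[(iii)] $A_{ij}\sup_kS_i(k)\le C2^{-|i-j|}w_j$. In particular, $0\le\theta_j(t)\le C2^{-j/2}$ and $\kappa_p\le C$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof.}
The normalised squared gain of the low-pass filter is \citep[Chapter 6]{daubechies1992}
\[
\phi(\omega)=\cos^L(\omega/2)\sum_{k=0}^{L/2-1}\binom{L/2-1+k}{k}\sin^{2k}(\omega/2)\in[0,1],
\]
and $P_j(\omega)=\{1-\phi(2^{j-1}\omega)\}\prod_{i=0}^{j-2}\phi(2^i\omega)$. Telescoping gives $\sum_jP_j\le1$. Equality holds almost everywhere because $P_j$ has mean $2^{-j}$ over $[-\pi,\pi]$.

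Let $\omega\in\Omega_l$. For $j\le l$, the bound in (i) follows from $1-\phi(z)\le Cz^2$. For $j>l$, keep only the $m=j-1-l$ factors with $i\ge l$. The binomial coefficients sum to $\binom{L-1}{L/2}\le2^{L-2}$, and
\[
\prod_{i=l}^{j-2}|\cos(2^{i-1}\omega)|\le\{2^m|\sin(2^{l-1}\omega)|\}^{-1}\le2^{1/2-m}.
\]
Hence $P_j(\omega)\le C2^{(L-2)m-Lm}=C4^{-m}$, which proves (i).

By Parseval's identity and (i),
\[
2^{-i}A_{ij}=\frac{2^j}{2\pi}\int_{-\pi}^{\pi}P_iP_j
\le C2^j\sum_{l\ge0}2^{-l}4^{-|i-l|-|j-l|}\le C2^{j-\min(i,j)}4^{-|i-j|}.
\]
Also by (i), at least half of $\int P_j=2\pi2^{-j}$ comes from $|\omega|\le C2^{-j}$. The Cauchy--Schwarz inequality then gives $\int P_j^2\ge c2^{-j}$, completing (ii). Part (iii) follows from (ii) and Assumption \ref{assum}. \hfill$\square$

\begin{lem}
\label{lem:bias}
Let $s\ge1$, and suppose that $S_i(k)=S_i(t)$ for all $i$ whenever $|k-t|<s$. Then
\[
|\E Y_{j,t}-\theta_j(t)|\le C2^{-j/2}\min(1,2^j/s),\qquad \sum_j|\E Y_{j,t}-\theta_j(t)|^2\le C/s.
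\]
\end{lem}

\noindent\textbf{Proof.}
We have
\begin{equation}
d_{j,t}=\sum_{i,k}W_i(k)\Psi_{ij}(t-k)\xi_{i,k},\qquad \Psi_{ij}(u)=0\ \mbox{ for }|u|\ge L2^{\max(i,j)}.
\label{eq:d}
\end{equation}
Thus $\E I_{j,t}-\beta_j(t)=\sum_{i,k}\{S_i(k)-S_i(t)\}\Psi_{ij}(t-k)^2$. Scale $i$ contributes nothing if $L2^{\max(i,j)}\le s$, and at most $C2^{-|i-j|}w_j$ in any case. Summing over $i$ gives the first bound, which implies the second. \hfill$\square$

\begin{lem}
\label{lem:conc}
For any $J$, let $Z(\cI)=\sum_{t\in\cI}(Y_t-\E Y_t)\in\mathbb{R}^J$. Let $u\in\mathbb{R}^J$ and $r,y\ge1$, and let $\cI$ be an interval of at most $r$ integers. With probability at least $1-Ce^{-y}$, all intervals $\cI'\subset\cI$ satisfy
\[
|\ip{u}{Z(\cI')}|\le C\left(\|u\|\sqrt{ry}+\|u\|_*\,y\right).
\]
\end{lem}

\noindent\textbf{Proof.}
Write $(2^jw_j)^{-1/2}d_{j,t}=\ip{a_{j,t}}{\xi}$, and let $F$ have the columns $a_{j,t}$ for $j\le J$, $t\in\cI$. By (\ref{eq:d}) and Lemma \ref{lem:wav}(iii), $\|a_{j,t}\|^2\le C2^{-j}$.

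We claim that $\|F\|\le C$. For an array $z=(z_{j,t})$, put $g_s=\sum_{j,t}z_{j,t}(2^jw_j)^{-1/2}\psi_{j,s-t}$. With hats denoting Fourier transforms in time,
\begin{align*}
\|Fz\|^2&=\sum_{i,k}S_i(k)\Big(\sum_sg_s\psi_{i,s-k}\Big)^2
\le\frac K{2\pi}\int\Big(\sum_iw_iP_i\Big)|\wh g|^2\\
&\le\frac K{2\pi}\int\Big(\sum_iw_iP_i\Big)\Big(\sum_jP_j/w_j\Big)\sum_j|\wh z_j|^2.
\end{align*}
On $\Omega_l$, the two sums in parentheses are at most $Cw_{l+1}$ and $C/w_{l+1}$, by Lemma \ref{lem:wav}(i) and Assumption \ref{assum}(i). This proves the claim.

Now $\sum_{t\in\cI}\ip u{Y_t}=\xi^\top Q\xi$ with $Q=F\Lambda F^\top$, where $\Lambda$ is diagonal with entries $2^{j/2}u_j$. Therefore
\begin{equation}
\|Q\|\le C\|u\|_*,\qquad \|Q\|_F^2\le C\|F\Lambda\|_F^2\le Cr\|u\|^2,
\label{eq:Q}
\end{equation}
and (\ref{eq:HW}) gives the asserted bound for any one interval.

To make it uniform, enlarge $\cI$ so that it has exactly $r=2^m$ points. It suffices to treat initial segments of $\cI$. Put $l_0=\min(m,\lceil y\rceil)$. Each initial segment is the disjoint union of one whose length is a multiple of $r2^{-l_0}$, and at most one dyadic subinterval of length $r2^{-l}$ for each $l_0<l\le m$. To the $2^{l_0}$ segments of the first kind, apply (\ref{eq:HW}) at level $y+l_0\le3y$. To the $2^l$ dyadic intervals of length $r2^{-l}$, apply it at level $y+l\le2l$, using $\|Q\|\le\|Q\|_F$. The dyadic intervals contribute at most $C\|u\|\sqrt r\sum_ll2^{-l/2}\le C\|u\|\sqrt r$, and the exceptional probabilities add up to at most $Ce^{-y}$. \hfill$\square$

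\medskip
Call a window \emph{clean} if it contains either no breakpoint, or a single breakpoint $\nu$ with $|\nu-b|\le h$. Fix a clean window and abbreviate $x=x(h)$, $\lambda=\lambda(h)$, so that $2^J/h\le1/\lambda$. Let $\theta_\pm$ be the value of $(\theta_j(t))_{j\le J}$ on $\cI_{\pm1}$, and put $\Delta=\theta_+-\theta_-$.

Let $n\ge J$ be the largest integer with $L2^n\le h/2$. Define $\wt Y_t$ like $Y_t$, but from the process in which the scales $i>n$ are deleted from (\ref{eq:model}). This process also satisfies Assumption \ref{assum}. For $m\in\{\pm1,\pm2\}$, put
\[
E_m=\sqrt h\,(\bar Y_m-\theta_{\mathrm{sign}(m)}),\qquad
N_m=\frac1{\sqrt h}\sum_{t\in\cI_m}(\wt Y_t-\E\wt Y_t),\qquad R_m=E_m-N_m.
\]
By (\ref{eq:d}), $N_m$ involves only those $\xi_{i,k}$ with $i\le n$ and $k$ at distance less than $h/2$ from $\cI_m$. The blocks are $h$ apart. Hence
\begin{equation}
N_{-2},\ N_{-1},\ N_1,\ N_2\ \mbox{ and }\ (Y_t)_{t\in\cI_0}\ \mbox{ are independent.}
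\label{eq:indep}
\end{equation}

\begin{lem}
\label{lem:block}
Let $\gamma\ge2$. For a clean window, the following hold with probability at least $1-Ce^{-\gamma x}$, for all $j\le J$ and all distinct $m,m'\in\{\pm1,\pm2\}$:
\begin{gather}
|R_{m,j}|\le C\gamma\sqrt x\,2^{-(J-j)/4},\label{eq:R}\\
\|N_m\|\le C\gamma\sqrt\ell,\qquad \|N_m\|_*\le C\gamma\sqrt h,\label{eq:N}\\
|\ip{\Delta}{E_m}|\le C\gamma\|\Delta\|\sqrt x,\qquad |\ip{E_m}{E_{m'}}|\le C\gamma^2\lambda.\label{eq:E}
\end{gather}
\end{lem}

\noindent\textbf{Proof.}
Put $y_j=\gamma x+J-j$. Then $\sum_{j\le J}e^{-y_j}\le Ce^{-\gamma x}$ and $y_j\le\gamma x(1+J-j)$.

Lemma \ref{lem:bias} with $s=h$ gives $|\E R_{m,j}|\le C(2^j/h)^{1/2}$. Let $F_j$ have the columns $a_{j,t}$, $t\in\cI_m$, and let $\wt F_j$ be its analogue for the truncated process. Then $R_{m,j}-\E R_{m,j}$ is the centred quadratic form with matrix $(2^j/h)^{1/2}(F_jF_j^\top-\wt F_j\wt F_j^\top)$. Both $\|F_j\|$ and $\|\wt F_j\|$ are bounded, and by Lemma \ref{lem:wav}(iii),
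\[
\|F_j-\wt F_j\|_F^2\le Ch2^{-j}\sum_{i>n}2^{j-i}\le C.
\]
So the matrix has Frobenius norm at most $C(2^j/h)^{1/2}$. By (\ref{eq:HW}) at level $y_j$, we get $|R_{m,j}|\le Cy_j(2^j/h)^{1/2}$. This implies (\ref{eq:R}), because $2^j/h\le2^{j-J}/x$.

Next, if $u$ is a unit vector supported on the scales $j\le J'$, Lemma \ref{lem:conc} shows that
\begin{equation}
|\ip u{N_m}|\le C\{\sqrt y+y(2^{J'}/h)^{1/2}\}
\label{eq:dir}
\end{equation}
with probability at least $1-Ce^{-y}$. Take the $j$th coordinate vector and $y=y_j$. Since $y_j2^j/h\le C\gamma$, we obtain the second bound in (\ref{eq:N}).

For the first bound, recall that the unit sphere of $\mathbb{R}^d$ has a $1/2$-net of at most $5^d$ points, and that the norm of a vector is at most twice its largest inner product with these points. Split the scales into two groups at $J-\lceil\log_2\ell\rceil$, ignoring a group if it is empty. For a group of $d$ scales, apply (\ref{eq:dir}) over a net with $y=\gamma x+2d$. In the finer group, $y\le C\gamma\ell$ and $2^{J'}/h\le1/\ell$. In the coarser group, $d\le\lceil\log_2\ell\rceil\le C\lambda$, so $y\le C\gamma\lambda$, while $2^J/h\le1/\lambda$. Both parts of $N_m$ thus have norm at most $C\gamma\sqrt\ell$.

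Finally, (\ref{eq:dir}) with $J'=J$ and $y=\gamma x$ gives $|\ip u{N_m}|\le C\gamma\|u\|\sqrt x$ for any fixed $u$. Use this with $u=\Delta$ and, conditionally by (\ref{eq:indep}), with $u=N_{m'}$. By (\ref{eq:R}), $\|R_m\|\le C\gamma\sqrt x$, so the terms containing $R_m$ or $R_{m'}$ are bounded by the Cauchy--Schwarz inequality. As $x\le\sqrt{x\ell}=\lambda$, we obtain (\ref{eq:E}). \hfill$\square$

\medskip
Let $\cE$ be the event that (\ref{eq:R})--(\ref{eq:E}) hold for every clean window. There are at most $T/h$ windows of bandwidth $h$, so
\[
\pr(\cE^c)\le Ce^{-\gamma}\sum_h(h/T)^{\gamma-1}\le Ce^{-\gamma}.
\]
Fix $\gamma$ so that this is at most $\epsilon/2$. For the rest of this appendix $C$ may depend on $\epsilon$, but not on $\tau$ or $C_1$. We assume the conditions of Theorem \ref{thm:upper}, with $C_1\ge1$ sufficiently large.

Since $\kappa_p\le C$, condition (\ref{eq:snr}) forces $\delta_p\ge600$. For $\delta_p/600\le h\le\delta_p$ we have $\lambda(h)\le3\lambda(\delta_p)$, and hence
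\begin{equation}
h\kappa_p^2\ge C_1\tau\lambda(h)/1800.
\label{eq:snrh}
\end{equation}
In particular, such an $h$ satisfies $h\ge4L\lambda(h)$. For a clean window of this bandwidth that contains $\nu_p$, Lemma \ref{lem:wav}(iii) and (\ref{eq:snrh}) give
\begin{equation}
0\le\kappa_p^2-\|\Delta\|^2\le C2^{-J}\le C\lambda(h)/h\le\kappa_p^2/2.
\label{eq:trunc}
\end{equation}

\begin{lem}
\label{lem:count}
On $\cE$, we have $\wh B=B$ and $|b_p-\nu_p|\le\delta_p/50$ for all $p$.
\end{lem}

\noindent\textbf{Proof.}
For a clean window, $U=\ip{\sqrt h\Delta+E_1-E_{-1}}{\sqrt h\Delta+E_2-E_{-2}}$. By (\ref{eq:E}),
\begin{equation}
\left|U-h\|\Delta\|^2\right|\le C\sqrt{h\lambda}\,\|\Delta\|+C\lambda\le h\|\Delta\|^2/2+C\lambda.
\label{eq:U}
\end{equation}
A window without a breakpoint has $\Delta=0$ and is therefore not significant. The retained windows are disjoint, so $\wh B\le B$.

Given $p$, let $h_p$ be the power of two in $(\delta_p/600,\delta_p/300]$, and take as centre the multiple of $h_p$ nearest to $\nu_p$. This defines a clean window. By (\ref{eq:snrh})--(\ref{eq:U}), its statistic is at least $h_p\kappa_p^2/4-C\lambda(h_p)>\tau\lambda(h_p)$. By Step 2, it meets a retained window of bandwidth at most $h_p$, possibly itself. That window lies within $19h_p<\delta_p$ of $\nu_p$ and contains a breakpoint, so it contains $\nu_p$ and no other. Hence $\wh B=B$ and $|b_p-\nu_p|\le6h_p\le\delta_p/50$. \hfill$\square$

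\begin{lem}
\label{lem:loc}
Fix a clean window that contains $\nu_p$ and has $\delta_p/600\le h\le\delta_p$. Let $\wh\nu$ minimise (\ref{eq:G}) for this window. There is a constant $C_3$ such that
\[
\pr\left(\cE\cap\{|\wh\nu-\nu_p|>C_3\rho_py\}\right)\le Ce^{-y},\qquad y\ge1.
\]
\end{lem}

\noindent\textbf{Proof.}
We drop the index $p$. Put $v=\bar Y_2-\bar Y_{-2}$, $\bar\theta=(\bar Y_1+\bar Y_{-1})/2$ and $\sigma^2=\kappa^2+\ell/\delta=\kappa^4\rho$. Write $v=v_0+v_1$, where
\[
v_0=\Delta+h^{-1/2}(N_2-N_{-2}),\qquad v_1=h^{-1/2}(R_2-R_{-2}).
\]
On $\cE$ we have $\|v_0\|+\|v_1\|\le C\sigma$ and $\|v_0\|_*\le C$, by (\ref{eq:R}), (\ref{eq:N}) and Lemma \ref{lem:wav}(iii).

Let $r\ge1$, let $s\in[b-h,b+h]$ satisfy $r/2<|s-\nu|\le r$, and put $\cI=(\min(s,\nu),\max(s,\nu)]$. With $\pm$ the sign of $s-\nu$,
\begin{equation}
G(s)-G(\nu)=\pm|s-\nu|\,\ip v{\theta_\pm-\bar\theta}
\pm\sum_{t\in\cI}\ip v{\E Y_t-\theta_\pm}\pm\ip v{Z(\cI)}.
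\label{eq:dec}
\end{equation}
We bound the three terms on $\cE$. By (\ref{eq:E}), (\ref{eq:snrh}) and (\ref{eq:trunc}),
\[
\pm\ip v{\theta_\pm-\bar\theta}
=\frac12\Big\langle\Delta+\frac{E_2-E_{-2}}{\sqrt h},\ \Delta\mp\frac{E_1+E_{-1}}{\sqrt h}\Big\rangle
\ge\frac{\kappa^2}4-C\kappa\sqrt{\frac\lambda h}-C\frac\lambda h\ge\frac{\kappa^2}8.
\]
At the $i$th point of $\cI$, counted from the breakpoint, Lemma \ref{lem:bias} gives $\|\E Y_t-\theta_\pm\|\le Ci^{-1/2}$. The second term of (\ref{eq:dec}) is thus at most $C\sigma\sqrt r$ in absolute value.

For the third term, we apply Lemma \ref{lem:conc} on $\cI_0\cap(\nu-r,\nu+r]$. By (\ref{eq:indep}), it may be applied conditionally with $u=v_0$, which gives $|\ip{v_0}{Z(\cI)}|\le C(\sigma\sqrt{ry}+y)$ on $\cE$. The vector $v_1$ need not be independent of $Z(\cI)$. We therefore apply the lemma to the $j$th coordinate vector at level $y+J-j$, for each $j\le J$, and use (\ref{eq:R}):
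\[
|\ip{v_1}{Z(\cI)}|\le C\sqrt{\frac xh}\sum_{j\le J}\frac{1+J-j}{2^{(J-j)/4}}\left(\sqrt{ry}+2^{J/2}y\right)\le C(\sigma\sqrt{ry}+y).
\]
The last step uses $x/h\le C\sigma^2$ and $x2^J\le h$.

Consequently, on $\cE$ and outside an event of probability $Ce^{-y}$,
\[
G(s)-G(\nu)\ge r\kappa^2/16-C(\sigma\sqrt{ry}+y)\qquad\mbox{whenever }r/2<|s-\nu|\le r.
\]
Take $r=C_3\rho y$. For large $C_3$ we have $r\ge1$, and the right side, which equals $y\{\kappa^2\rho(C_3/16-C\sqrt{C_3})-C\}$, is positive because $\kappa^2\rho\ge1$. Using this with $2y,4y,8y,\ldots$ in place of $y$ excludes every $s$ with $|s-\nu|>C_3\rho y$. The exceptional probabilities add up to at most $Ce^{-y}$. \hfill$\square$

\medskip
Theorem \ref{thm:upper} can now be deduced. On $\cE$, Lemma \ref{lem:count} gives $\wh B=B$ and $0.96\,\delta_p\le\wh\delta_p\le1.04\,\delta_p$. The pair chosen in Step 3 then satisfies
\[
0.048\,\delta_p<h\le0.104\,\delta_p,\qquad |b-\nu_p|\le h/2+\delta_p/50\le h.
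\]
There are at most six pairs $(b,h)$ with these properties, and they form a non-random set. Each defines a clean window containing $\nu_p$, since $7h<\delta_p$. Applying Lemma \ref{lem:loc} to all of them, with $y$ replaced by a large constant multiple of $y$, proves (\ref{eq:tail}). For $B\ge1$, take $y=\log(2eB/\epsilon)\le C\log(B+1)$ in (\ref{eq:tail}), sum over $p$ and enlarge $C_2$ to obtain (\ref{eq:main}). For $B=0$, Lemma \ref{lem:count} is all that is needed. \hfill$\square$

\section{The proof of Theorem \ref{thm:lower}}

In this appendix, constants depend only on $K$, $L$ and $\alpha$. We write $\chi^2(Q',Q)=\int(dQ'/dQ-1)^2dQ$. Lemma \ref{lem:mix} compares two symmetric Gaussian mixtures. Lemma \ref{lem:split} represents the data as a noisy sum of independent pieces, one for each stretch of time and each perturbed scale, to which that comparison applies.

\begin{lem}
\label{lem:mix}
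For a real symmetric matrix $D$, let $\bar Q_D=\frac12\cN(0,\Id+D)+\frac12\cN(0,\Id-D)$. If $\|D\|_F,\|D'\|_F\le\varepsilon\le1/20$, then $\chi^2(\bar Q_{D'},\bar Q_D)\le C\varepsilon^2\|D'-D\|_F^2$, where $C$ is an absolute constant.
\end{lem}

\noindent\textbf{Proof.}
Let $\|\cdot\|_q$ be the $L^q$ norm under $\cN(0,\Id)$. With $H=D(\Id+D)^{-1}$, the density of $\cN(0,\Id+D)$ with respect to this law is
\[
f_D(z)=\exp\left[\tfrac12(z^\top Hz-\tr H)+\tfrac12\tr\{H-\log(\Id+D)\}\right].
\]
This expression is holomorphic in complex symmetric $D$ with $\|D\|_F<1/10$. On that ball, the last trace is bounded in modulus by $\sum_{m\ge2}\|D\|_F^m$, and the eigenvalues $t_i$ of the real part of $H$ satisfy $\sum_it_i^2\le1/81$. For $q=4$ and $q=-2$ it follows that
\[
\E|f_D|^q\le C\prod_ie^{-qt_i/2}(1-qt_i)^{-1/2}\le C\exp\Big(C\sum_it_i^2\Big)\le C.
\]
Apply Cauchy's integral formula in two variables, on circles of radius $1/50$, followed by Minkowski's inequality. This shows that for $\|D\|_F\le1/20$, every second derivative of $f_D$ in directions of unit Frobenius norm has $L^4$ norm at most $C$. The same holds for $\bar f_D=(f_D+f_{-D})/2$, whose first derivative vanishes at $D=0$. Integrating twice gives $\|\bar f_{D'}-\bar f_D\|_4\le C\varepsilon\|D'-D\|_F$. Since $\bar f_D\ge f_D/2$, we conclude by
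\[
\chi^2(\bar Q_{D'},\bar Q_D)=\E\{(\bar f_{D'}-\bar f_D)^2/\bar f_D\}\le2\|\bar f_{D'}-\bar f_D\|_4^2\,\|1/f_D\|_2.
\]
\hfill$\square$

\medskip
We next describe the processes used. Let $M\ge1$ be an integer with $6\delta M\le T$. For $m\le M$, the $m$th \emph{cell} is $(6\delta(m-1),6\delta m]$. It contains the \emph{bump} $(k_m,k_m+g_m]$, where $k_m=6\delta m-4\delta$ and the integer $g_m$ is either zero or in $[\delta,2\delta]$. Given a set $\cJ$ of scales, signs $s_{m,j}=\pm1$ and $a>0$, put
\[
2^jS_j(k)=\begin{cases}
w_j(1/2+s_{m,j}\,a2^{j/2})&\mbox{if $j\in\cJ$ and $k$ lies in the $m$th bump,}\\
w_j/2&\mbox{otherwise,}
\end{cases}
\]
and $W_j(k)=\sqrt{S_j(k)}$. This spectrum is summable by (\ref{eq:alpha}).

At either end of a non-empty bump, $\theta_j$ jumps by $\pm a\sum_{i\in\cJ}s_{m,i}\varphi_{ij}$, where $\varphi_{ij}=2^{(i-j)/2}2^{-i}A_{ij}w_i/w_j$. By Lemma \ref{lem:wav}(ii), $\varphi_{jj}\ge c$ and $\varphi_{ij}\le C2^{-|i-j|/2}$. Take $\cJ\subset\{1,1+q,1+2q,\ldots\}$ for a large constant integer $q$. Then the jump of $\theta_j$ has modulus at least $ca/2$ for each $j\in\cJ$, whatever the signs. With $a=2\kappa/(c|\cJ|^{1/2})$, every breakpoint has $\kappa_p\ge\kappa$ and $\delta_p\ge\delta$. We use two versions of this construction.
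\begin{itemize}
\item[(I)] $\cJ=\{1\}$, and all signs equal $1$.
\item[(II)] $\cJ=\{1,1+q,\ldots\}\cap[1,\frac18\log_2T]$, so that $|\cJ|\asymp\ell$, and the signs are independent and uniform. This version is used only when $\delta\ge\sqrt T$ and $\delta\kappa^2\le c_0\ell$, for a small constant $c_0\le1/2$.
\end{itemize}
In both versions $a2^{j/2}\le1/4$ on $\cJ$, so that $0\le2^jS_j(k)\le w_j$. In (I) this holds for small $c_1$. In (II) it holds for large $T$, because $a^2\le C/\delta\le CT^{-1/2}$ and $2^j\le T^{1/8}$.

\begin{lem}
\label{lem:split}
In either version, with the signs integrated out, the data can be generated by applying a Markov kernel, not depending on $g_1,\ldots,g_M$, to independent variables $V_m\sim Q_{g_m}$. For $g<g'$, the laws $Q_g$ satisfy
\[
\log\{1+\chi^2(Q_{g'},Q_g)\}\le
\begin{cases}
C(g'-g)\kappa^2&\mbox{in version (I),}\\
C(g'-g)\delta\kappa^4/\ell&\mbox{in version (II).}
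\end{cases}
\]
\end{lem}

\noindent\textbf{Proof.}
In (I), let $V_m$ consist of the variables $W_1(k)\xi_{1,k}$ with $k$ in the $m$th cell. The laws $Q_g$ and $Q_{g'}$ differ in $g'-g$ independent coordinates. Each contributes a factor $(1-8a^2)^{-1/2}$ to $1+\chi^2$, which gives the bound.

In (II), write $\psi_i^k=(\psi_{i,t-k})_t$. Since $\sum_iP_i=1$,
\begin{equation}
\sum_{i\ge1}\sum_{k\in\Z}2^{-i}\psi_i^k(\psi_i^k)^\top=\Id.
\label{eq:frame}
\end{equation}
Let $n$ be the largest integer with $L2^n\le\delta/2$. For large $T$, we have $n\ge2\max\cJ$. The cells are translates of each other, and we define the following matrices on one of them. For $i\le n$, let $\Pi_i$ be the sum of $2^{-i}\psi_i^k(\psi_i^k)^\top$ over those $k$ for which $\psi_i^k$ is supported in the cell. Put $\eta=(1-\alpha)/2$ and $c_\eta^{-1}=\sum_{i\in\Z}2^{-\eta|i|}$, and for $j\in\cJ$ let
\[
\Sigma_j=\frac{c_\eta}4\Big\{2^{-\eta j}\frac{w_1}K\,\Id+\sum_{i\le n}2^{-\eta|i-j|}w_i\Pi_i\Big\},\qquad
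\Gamma_j(g)=a2^{-j/2}w_j\sum_{k_m<k\le k_m+g}\psi_j^k(\psi_j^k)^\top.
\]
The covariance of the process without bumps is $\sum_{i,k}(w_i/2)2^{-i}\psi_i^k(\psi_i^k)^\top$. By (\ref{eq:frame}) and $w_i\ge w_1/K$, half of it dominates $w_1\Id/(4K)$. The other half dominates the sum over all cells of $\sum_{i\le n}w_i\Pi_i/4$. Hence, given the signs, the covariance of the data is the sum of
\begin{itemize}
\item a block diagonal matrix, with block $\sum_{j\in\cJ}\{\Sigma_j+s_{m,j}\Gamma_j(g_m)\}$ on the $m$th cell, and
\item a non-negative definite matrix that depends on neither the signs nor the $g_m$.
\end{itemize}
We take $V_m=(V_{m,j})_{j\in\cJ}$, with conditionally independent $V_{m,j}\sim\cN(0,\Sigma_j+s_{m,j}\Gamma_j(g_m))$; these matrices are shown below to be positive definite. The kernel adds up the $V_{m,j}$ and an independent Gaussian vector with the remaining covariance. Since the signs are independent, the $V_{m,j}$ remain independent when the signs are integrated out.

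Let $j\in\cJ$ and $k_m<k\le k_m+2\delta$. Every $\psi_i^{k'}$ with $i\le n$ that overlaps $\psi_j^k$ is supported in the cell, and $\sum_{k'}\ip{\psi_i^{k'}}{\psi_j^k}^2=A_{ij}$. For $z$ supported in the cell, expanding $\ip z{\psi_j^k}$ by (\ref{eq:frame}) and using the Cauchy--Schwarz inequality gives
\[
|\ip z{\psi_j^k}|\le\sum_{i\le n}(z^\top\Pi_iz)^{1/2}(2^{-i}A_{ij})^{1/2}+\|z\|\Big(\sum_{i>n}2^{-i}A_{ij}\Big)^{1/2}.
\]
A second application of that inequality yields
\begin{equation}
(\psi_j^k)^\top\Sigma_j^{-1}\psi_j^k=\sup_{z\ne0}\frac{\ip z{\psi_j^k}^2}{z^\top\Sigma_jz}
\le C\sum_{i\le n}\frac{2^{\eta|i-j|}2^{-i}A_{ij}}{w_i}+C\frac{2^{\eta j}4^{j-n}}{w_1}\le\frac C{w_j}.
\label{eq:CM}
\end{equation}
To check the last step, multiply by $w_j$ and use Lemma \ref{lem:wav}(ii), Assumption \ref{assum}(i) and (\ref{eq:alpha}). The terms with $i<j$ are at most $C2^{(\eta+\alpha-1)(j-i)}$, and those with $i\ge j$ at most $C2^{(\eta-2)(i-j)}$. Both series converge. The final term is at most $C2^{(\eta+\alpha)j}4^{j-n}\le C$, since $n\ge2j$.

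Put $D_j(g)=\Sigma_j^{-1/2}\Gamma_j(g)\Sigma_j^{-1/2}$. In the order of symmetric matrices,
\[
0\preceq\Gamma_j(g')-\Gamma_j(g)\preceq a2^{j/2}w_j\Pi_j\preceq Ca2^{j/2}\Sigma_j.
\]
So $D_j(g')-D_j(g)$ is non-negative definite with norm at most $Ca2^{j/2}$. By (\ref{eq:CM}), its trace is at most $Ca2^{-j/2}(g'-g)$. Multiplying these bounds gives
\[
\|D_j(g')-D_j(g)\|_F^2\le Ca^2(g'-g).
\]
As $D_j(0)=0$, we also have $\|D_j(g)\|_F^2\le Ca^2\delta\le Cc_0$ for all $g\le2\delta$. Choose $c_0$ so that this is at most $1/400$. Then $\Sigma_j\pm\Gamma_j(g)$ is positive definite, and $\Sigma_j^{-1/2}V_{m,j}$ has the law $\bar Q_{D_j(g_m)}$. By Lemma \ref{lem:mix} and independence over $j$,
\[
\log\{1+\chi^2(Q_{g'},Q_g)\}\le C|\cJ|a^4\delta(g'-g)\le C(g'-g)\delta\kappa^4/\ell.
\]
\hfill$\square$

\medskip
We turn to Theorem \ref{thm:lower} itself. Use version (II) whenever it is available, and version (I) otherwise. Lemma \ref{lem:split} then gives
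\begin{equation}
\log\{1+\chi^2(Q_{g'},Q_g)\}\le C(g'-g)/\rho\qquad\mbox{if }\delta\ge\sqrt T\mbox{ or }\delta\kappa^2>c_0\ell.
\label{eq:chi}
\end{equation}
Let $\pr_0$ be the law of the data when all bumps have length $g$. Let $\pr_m$ be the law when the $m$th has length $g'$ and the others have length $g$. At the level of $V_1,\ldots,V_M$, the $M$ likelihood ratios are independent with mean one under the null. Markov kernels do not increase $\chi^2$, so
\[
\chi^2\Big(M^{-1}\sum_{m=1}^M\pr_m,\ \pr_0\Big)\le\chi^2(Q_{g'},Q_g)/M.
\]
Suppose that
\begin{equation}
\log\{1+\chi^2(Q_{g'},Q_g)\}\le\log(M+1).
\label{eq:goal}
\end{equation}
Then the total variation distance between $\pr_0$ and the mixture is at most $1/2$. Every test between them therefore errs with probability at least $1/4$ under one of the constituent processes.

For (a), take $M=\lfloor T/(6\delta)\rfloor$ and $(g,g')=(0,\delta)$, so that the test is between no breakpoint and two. If $\delta\ge\sqrt T$, the left side of (\ref{eq:goal}) is at most $C(\delta\kappa^2)^2/\ell\le Cc_2^2x(\delta)$, by (\ref{eq:chi}). If $\delta<\sqrt T$, then $x(\delta)\ge\ell/2$, and version (I) bounds it by $C\delta\kappa^2\le Cc_2x(\delta)$. Since $x(\delta)\le C\log(M+1)$, inequality (\ref{eq:goal}) holds for small $c_2$.

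For (b), take $M=B/2$ and $(g,g')=(\delta,\delta+r)$, where $r=\lfloor c_3\rho\log(B+1)\rfloor$ and $c_3\le1/2$. With $x=x(\delta)$ and $\lambda=\lambda(\delta)$, the hypotheses give
\[
\rho\log(B+1)\le\rho x\le\delta(x/\lambda+x\ell/\lambda^2)\le2\delta,
\]
so $r\le\delta$. If $\delta<\sqrt T$, then $\delta\kappa^2\ge\lambda\ge\ell/\sqrt2>c_0\ell$; thus (\ref{eq:chi}) applies in all cases. It yields (\ref{eq:goal}) for small $c_3$, because $\log(B+1)\le2\log(M+1)$. Having fixed $c_3$, take $c_1^2\le c_3$. Then $r\ge1$, and so $r\ge c_3\rho\log(B+1)/2$. Estimates whose largest error is below $r/2$ reveal whether a bump has been lengthened. This proves (b) with any $c_2\le c_3/4$. \hfill$\square$

\section{The proof of Proposition \ref{prop}}

Let $\mu_j=\max_{i\le j}\E\bar I_i$. By the hypothesis, (\ref{eq:d}) and Lemma \ref{lem:wav}(iii), we have $w_j/K\le\mu_j\le Cw_j$ for $j\le J_T$. Define $w_j^\zeta=2^{\lfloor\zeta+\log_2\mu_j\rfloor}$ for $j\le J_T$, and $w_j^\zeta=w_j$ otherwise. Given $\zeta$, this sequence is non-random and within a constant factor of $(w_j)$. It therefore satisfies Assumption \ref{assum} with a larger $K$, and changes each $\kappa_p$ and $\rho_p$ by a bounded factor. Theorem \ref{thm:upper} applies to it conditionally on $\zeta$, with constants that do not depend on $\zeta$.

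It remains to compare $\wh w_j$ with $w_j^\zeta$. Each $\bar I_i$ with $i\le J_T$ is an average of at least $T/2$ terms, so (\ref{eq:HW}) and (\ref{eq:Q}) give $\E|\bar I_i-\E\bar I_i|\le Cw_i(2^i/T)^{1/2}$. Since $\zeta$ is uniform and independent of the data,
\[
\pr(\wh w_j\ne w_j^\zeta)\le\E\min\{1,|\log_2(\wh\mu_j/\mu_j)|\}
\le\frac C{\mu_j}\sum_{i\le j}\E|\bar I_i-\E\bar I_i|\le C(2^j/T)^{1/2}.
\]
The sum over $j\le J_T$ is at most $C\ell^{-1/4}$. Outside an event of this probability, the algorithm returns the same output with $\wh w_j$ as with $w_j^\zeta$. \hfill$\square$

\end{document}
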